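# Self-Validated Weights in Collaborative Machine Learning: Optimal Arbiter Rates Without a Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

In the collaborative learning framework of Vijayan and Low, an arbiter weights each agent by a softmax of the current model's validation score on that agent's data. Their $O(T^{-2/5})$ rate assumes that the reweighted gradient is the gradient of a fixed objective. We determine how much of this guarantee survives without that assumption. For convex losses with a ridge penalty, the answer depends on a single gain $\Lambda$, proportional to the inverse softmax temperature. The optimal number of queries to reach an $\epsilon$-stationary point is $\epsilon^{-\Theta(\Lambda^2)}$ for $\Lambda>2$, uniformly over the dimension and the number of agents. With one more derivative, it is $\epsilon^{-(\lfloor\Lambda\rfloor-1)/4}$ up to logarithmic factors, for every non-integer $\Lambda>1$. The problem is thus polynomial at every fixed gain, although general feedback loops become intractable just beyond the contraction threshold. Without the ridge penalty, the optimal rate is $1/\log T$ up to a $\log\log T$ factor.

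## 1 Introduction

In data-centric collaborative machine learning (CML), an arbiter pools data from several agents and must decide how much each agent should count. Vijayan & Low (2024) let the model decide. It is scored on each agent's validation data, a softmax turns the scores into weights, and training continues on the weighted loss. The arbiter seeks a model that is stationary for the weights it induces. Their Theorem 4.7 bounds the expected squared gradient after $T$ rounds by $O(T^{-2/5})$, plus a term that vanishes for large batches.

This bound relies on their Assumption 3.6, under which the reweighted gradient equals $\nabla J$ for a fixed expected loss $J$. We call such a $J$ a *potential*. Section 2 shows that a potential can fail to exist with just two agents, under the loss and evaluation function that they give as examples. The arbiter's equations remain meaningful in that case, so we ask how fast any arbiter can solve them.

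For convex losses, the table gives the optimal expected squared residual after $T$ exact queries. The gain $\Lambda$ is defined in (2).

| Setting | Optimal rate |
|---|---|
| Ridge penalty, Lipschitz scores, $\Lambda>2$ | $T^{-\Theta(1/\Lambda^2)}$ |
| Ridge penalty, one more derivative, non-integer $\Lambda>2$ | $T^{-4/(\lfloor\Lambda\rfloor-1)}$, up to logarithms |
| Ridge penalty, one more derivative, $\Lambda<2$ | faster than every power of $T$ |
| No ridge penalty | between $1/\log T$ and $\log\log T/\log T$ |

Polynomial rates are possible because softmax feedback has a Jacobian of nuclear norm at most $\Lambda$. At most $\lfloor\Lambda\rfloor$ directions can therefore be expanding at any point. With smooth scores, candidate solutions lie locally near a plane of that dimension. With Lipschitz scores, they can branch in $e^{\Omega(\Lambda^2)}$ directions at every scale, and our main lower bound exploits this branching.

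**Related work**

A potential is also assumed in the two-time-scale analysis of Zeng et al. (2024). One exists when the score equals the loss, which gives tilted risk minimization (Li et al., 2021). Without it, our problem is a case of performative stability. There, retraining converges under a contraction condition (Perdomo et al., 2020; Mofakhami et al., 2023), which here reads $\Lambda<1$. Diakonikolas (2025) allows an expansion that vanishes with the target error. Farina & Perdomo (2026) avoid contraction by returning a mixture of models, whereas we require a single model.

The closest complexity result is that of Anagnostides et al. (2026). For general distribution shifts, they prove PPAD-hardness and a $2^{\Omega(d)}$ query bound in dimension $d$, just above the contraction threshold. The classical bounds for Brouwer fixed points also have the dimension in the exponent (Hirsch et al., 1989; Chen & Deng, 2008; Chen & Teng, 2007). We show that for softmax reweighting the gain takes the place of the dimension.

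We borrow several ideas. Hiding a fixed point at the end of a tube is due to Hirsch et al. (1989), and Rubinstein (2016) combined this with error-correcting codes. Our first arbiter repeats, at every scale, Maurey's sampling argument (Pisier, 1981), which Barman (2015) applied to equilibria. Our second combines degree-based subdivision (cf. Chen & Deng, 2008), covering by singular values (Douady & Oesterlé, 1980), and balls of random radius (Călinescu et al., 2001).

Our contributions are as follows. (i) *A quadratic lower bound:* a fixed-point problem on a product of trees forces an exponent of order $\Lambda^2$. (ii) *A matching arbiter:* a resampling algorithm attains this order for any dimension and number of agents. (iii) *The exact smooth exponent:* it increases by $1/4$ at each integer gain, starting from $2$. (iv) *The cost of removing the ridge:* no polynomial rate survives.

## 2 Preliminaries

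There are $n$ agents, and the model is $\theta\in\mathbb R^d$. Let $L_i(\theta)$ and $M_i(\theta)$ be the means of the loss $l_\theta$ and the evaluation function $m_\theta$ over the data shared by agent $i$. The lower-level problem of Vijayan & Low minimizes $\sum_i\omega_iM_i(\theta)+\frac{\lambda_\omega}2\|\omega\|^2$. Its solution and the resulting weights are
$$\omega_i(\theta)=-M_i(\theta)/\lambda_\omega,\qquad h_i(\theta)=e^{\omega_i(\theta)}\Big/\sum_je^{\omega_j(\theta)}.$$
Adding a ridge penalty $\frac\mu2\|\theta\|^2$ to the loss, their stationarity conditions become
$$F(\theta)\triangleq\mu\theta+\sum_{i=1}^nh_i(\theta)\nabla L_i(\theta)=0.\tag{1}$$

**Assumption 2.1.** Each $L_i$ is convex and $C^2$, with $\|\nabla L_i\|\le L_l$ and $\|\nabla^2L_i\|\le L_{l'}$.

**Assumption 2.2.** Each $M_i$ is $C^1$, with $\|\nabla M_i\|\le L_m$.

Apart from convexity, these are the derivative bounds of Vijayan & Low. For example, let $\operatorname{sig}$ be the logistic function. With fixed distributions and bounded features, both assumptions hold for their weighted logistic loss and their score $m_\theta(x,y)=1-\operatorname{sig}(y\operatorname{sig}(\theta^\top x))$.

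This example need not have a potential. The Jacobian of $F$ is
$$DF=\mu I+\sum_ih_i\nabla^2L_i+A,\qquad A=\sum_i\nabla L_i\,\nabla h_i^\top .$$
For two agents, $A=h_1h_2(\nabla L_1-\nabla L_2)(\nabla\omega_1-\nabla\omega_2)^\top$. Suppose they hold the records $(e_1,1)$ and $(e_2,0)$. The second vector is then a nonzero multiple of $e_1$, and the first has a nonzero $e_2$ component. Hence $DF$ is not symmetric.

For $\mu>0$, define
$$\Lambda=\frac{L_lL_m}{\mu\lambda_\omega},\qquad \beta=\frac{L_{l'}}\mu.\tag{2}$$
Except in Theorem 4.6, we measure $\theta$ in units of $L_l/\mu$ and $F$ in units of $L_l$. In these units,
$$\mu=1,\qquad\|\nabla L_i\|\le1,\qquad\|\nabla^2L_i\|\le\beta,\qquad\|\nabla\omega_i\|\le\Lambda.$$
Since $\|F(\theta)-\theta\|\le1$, all zeros lie in the closed unit ball, and $F$ has Brouwer degree one on any larger ball. In particular, a zero exists.

We have $\nabla h_i=h_i(\nabla\omega_i-\sum_jh_j\nabla\omega_j)$. By Cauchy–Schwarz,
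$$\sum_i\|\nabla h_i\|\le\Lambda,\qquad\|h(\theta)-h(\theta')\|_1\le\Lambda\|\theta-\theta'\|,\qquad\|A\|_*\le\Lambda,\tag{3}$$
where $\|\cdot\|_*$ is the nuclear norm.

The next assumption is used only where stated. The logistic example satisfies it.

**Assumption 2.3.** Each $\nabla\omega_i$ and each $\nabla^2L_i$ is $H$-Lipschitz.

A *query* at $\theta$ returns the values and all existing derivatives of every $L_i$ and $\omega_i$ at $\theta$. This models evaluation on an infinite batch. Arbiters may be randomized and adaptive, and computation between queries is free. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 3 CML Framework Without a Potential

We first describe agents that make (1) hard to solve, and then arbiters that match them. The proofs are in Appendices A.1 and A.2, respectively.

### 3.1 Agents

A pair of agents pulling in opposite directions can implement one coordinate of a map $f:\mathbb R^d\to\mathbb R^d$. Index $2d$ agents by $(j,\pm)$, and set
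$$L_{j,\pm}(\theta)=\mp\theta_j,\qquad\omega_{j,\pm}(\theta)=\log\big(1\pm d\,f_j(\theta)\big).\tag{4}$$

**Lemma 3.1.** *Let $f$ be smooth, with $d|f_j|\le b\le\frac12$ and $d\|\nabla f_j\|\le(1-b)\Lambda$ for all $j$. The agents (4) satisfy Assumptions 2.1–2.2 with gain $\Lambda$ and any $\beta\ge0$. Moreover, $|\omega_i|\le\log2$ and $F(\theta)=\theta-f(\theta)$.*

A map that resembles the identity has $\|\nabla f_j\|\approx1$, so it fits only if $d\lesssim\Lambda$. To reach $d\asymp\Lambda^2$, we need a hard map whose coordinates are all $O(d^{-1/2})$-Lipschitz.

**Lemma 3.2 (Tree instances).** *There is an absolute constant $C_0$ with the following property. Let $k\ge64$ and $\ell,T\ge1$ be integers with $e^{k\ell/128}\ge8(2T+1)^2$. There is a random smooth $f:\mathbb R^{3k}\to\mathbb R^{3k}$ with $|f_j|\le1/(6k)$ and $\|\nabla f_j\|\le C_0/\sqrt k$, such that the output $\hat\theta$ of any algorithm making $T$ queries to $f$ and its derivatives satisfies*
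$$\mathbb P\Big(\|\hat\theta-f(\hat\theta)\|\ge\frac{9^{-\ell}}{2500\sqrt k}\Big)\ge\frac34.$$

**Lemma 3.3 (Grid instances).** *Let $\Lambda>2$ and $k=\lceil\Lambda\rceil-1$. There are $c_\Lambda,H_\Lambda>0$ such that, for all large $N$, the following holds. An arbiter that achieves $\|F(\hat\theta)\|<c_\Lambda N^{-2}$ with probability at least $3/4$, on every instance of Assumptions 2.1–2.3 with $\beta=0$ and $H=H_\Lambda$, needs at least $c_\Lambda N^{k-1}$ queries.*

### 3.2 Arbiter

The first arbiter tries to halve its distance to an unknown zero at each stage. It replaces part of the current weight vector by a random sample of agents, and then retrains.

> **Algorithm 1: Resample-Arbiter**, with $\ell$ stages
>
> Initialize $\theta_0=0$. For $j=0,\dots,\ell-1$:
> 1. Set $r=2^{-j}$, $a=4\Lambda r$, $\eta=1-e^{-a}$ and $s=\lceil64\eta^2/r^2\rceil$.
> 2. Draw $s$ agents independently from $q=h(\theta_j)$. Let $\hat p$ be their empirical distribution.
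> 3. Set $\hat q=(1-\eta)q+\eta\hat p$ and $\varphi(\theta)=\frac12\|\theta\|^2+\sum_i\hat q_iL_i(\theta)$.
> 4. Run gradient descent on $\varphi$ from $0$ with step $1/(1+\beta)$ until $\|\nabla\varphi\|\le r/4$. Call the result $\theta_{j+1}$.

**Lemma 3.4.** *Let $\Lambda\ge1$ and $\ell\geq 1$, and fix any zero $\theta^*$ of $F$. Algorithm 1 makes $O((1+\beta)\ell^2)$ queries. With probability at least $\exp\big(-C\Lambda^2\max\{1,\ell-\log_2\Lambda\}\big)$,*
$$\|\theta_\ell-\theta^*\|\le2^{-\ell}\qquad\text{and}\qquad\|F(\theta_\ell)\|\le18\Lambda\,2^{-\ell}.$$

The second arbiter uses Assumption 2.3. By (3) and the product rule, $DF$ is then $K$-Lipschitz with $K=1+3(\Lambda^2+\Lambda\beta+H)$. For $\Lambda\ge1$ and $\epsilon\in(0,1]$, set
$$k=\lfloor\Lambda\rfloor,\quad g=1-\frac\Lambda{k+1},\quad K'=\frac{4K}g,\quad r_0=\frac1{4K'},\quad r_*=\Big(\frac{\epsilon}{8K^2}\Big)^{1/4}.$$
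One query at $x$ determines the candidate set
$$Z(x,r)=\{\theta:\|\theta-x\|\le r,\ \|F(x)+DF(x)(\theta-x)\|\le Kr^2\}.$$

**Lemma 3.5.** *If $K'r^2\le s\le r$, then $Z(x,r)$ can be covered by at most $(9r/s)^k$ open balls of radius $s$.*

Fix a rule that picks such a cover from $x,r,s,F(x)$ and $DF(x)$. The arbiter keeps a region $\Omega$ of nonzero degree and cuts it along random spheres. It explores candidates only near these spheres, which saves one dimension.

> **Algorithm 2: Cut-Arbiter**, given a list of points $x_1,x_2,\dots$
>
> Initialize $\Omega=\mathbb R^d$ and $r=r_0$. Repeat:
> 1. Draw $\rho$ uniformly from $[r/4,r/2]$. Let $B_a$ be the open ball of radius $\rho$ about $x_a$.
> 2. Call Clear$(x_a,r,\partial B_a)$ for every $a$.
> 3. Set $\Omega_a=(\Omega\cap B_a)\setminus\bigcup_{a'<a}\overline{B_{a'}}$. Choose $a$ with $\deg(F,\Omega_a)\ne0$, and abort if there is none.
> 4. Set $\Omega\leftarrow\Omega_a$ and $r\leftarrow r/2$. Replace the list by the centers of the radius-$r/4$ cover of $Z(x_a,r)$.
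>
> **Clear**$(x,r,\Sigma)$:
> 1. Query $x$, and return if $Z(x,r)$ is empty.
> 2. If $r\le r_*$, halt the whole algorithm and output a point of $Z(x,r)$.
> 3. Cover $Z(x,r)$ at radius $r'=\max\{K'r^2,r_*\}$. Call Clear$(x',r',\Sigma)$ for each center $x'$ whose ball meets $\Sigma$.

**Lemma 3.6.** *The degrees in Algorithm 2 are determined by the queries already made, and every output satisfies $\|F\|^2\le\epsilon/2$. If every zero is at distance less than $r_0/4$ from the initial list, the algorithm does not abort. For an initial list of length $m$, the expected number of queries is at most*
$$C'm\,\epsilon^{-(k-1)/4}\log^{C'}(e/\epsilon),$$
*where $C'$ depends only on $\Lambda,\beta,H$.*

## 4 Convergence Analysis

We use the criterion of Vijayan & Low, with $F$ in place of $\nabla J$.

**Definition 4.1 ($\epsilon$-stationary point).** A random output $\hat\theta$ is $\epsilon$-stationary if $\mathbb E\|F(\hat\theta)\|^2\le\epsilon$. For a class of instances, $T^*(\epsilon)$ is the least query budget with which some arbiter achieves this on the whole class, for all $n$ and $d$.

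The three theorems below are proved in Appendix A.3.

**Theorem 4.2 (Lipschitz scores).** *Consider the class given by Assumptions 2.1–2.2, with $\Lambda\ge1$.*

*(a) For every $\epsilon\in(0,1]$, we have $T^*(\epsilon)\le(1+\beta)(2/\epsilon)^{C\Lambda^2}$.*

*(b) Let $T\ge2$ and $64\le k\le c\Lambda^2$ be integers. For every arbiter making $T$ queries, there is an instance with $6k$ agents, linear losses and $|\omega_i|\le\log2$ on which*
$$\mathbb E\|F(\hat\theta)\|^2\ge\frac ck\,T^{-C/k}.$$

**Remark 4.3.** Taking $k=\lfloor c\Lambda^2\rfloor$ gives $T^*(\epsilon)=\epsilon^{-\Theta(\Lambda^2)}$ as $\epsilon\to0$, for all large $\Lambda$. The lower bound in Theorem 4.4 extends this to every $\Lambda>2$. The arbiter in part (a) needs only score values and loss gradients.

**Theorem 4.4 (Smooth scores).** *Consider the class given by Assumptions 2.1–2.3, with $\Lambda\ge1$. For $\epsilon\in(0,1]$,*
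$$T^*(\epsilon)\le C'\epsilon^{-(\lfloor\Lambda\rfloor-1)/4}\log^{C'}(e/\epsilon),$$
*where $C'$ depends only on $\Lambda,\beta,H$. If $\Lambda>2$ and $H\ge H_\Lambda$, then for all small $\epsilon$,*
$$T^*(\epsilon)\ge c'\epsilon^{-(\lceil\Lambda\rceil-2)/4},$$
*where $c'>0$ depends only on $\Lambda$.*

**Remark 4.5.** The exponents agree at every non-integer gain. Polylogarithmic complexity persists for all $\Lambda<2$, although the contraction condition fails at $\Lambda=1$. The rate $T^{-2/5}$ is optimal up to logarithms for $11<\Lambda<12$, and no arbiter attains it for $\Lambda>12$.

**Theorem 4.6 (No ridge).** *Let $\mu=0$, and fix positive $L_l,L_{l'},L_m,\lambda_\omega$ and a radius $R\ge C\lambda_\omega/L_m$. Consider the instances of Assumptions 2.1–2.2 with $\langle F(\theta),\theta\rangle\ge0$ whenever $\|\theta\|\ge R$. For large $T$, the minimax value of $\mathbb E\|F(\hat\theta)\|^2$ after $T$ queries is*
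$$\Omega\Big(\frac1{\log T}\Big)\qquad\text{and}\qquad O\Big(\frac{\log\log T}{\log T}\Big).$$
*The lower bound uses $O(\log T)$ agents and $|\omega_i|\le\log2$.*

**Remark 4.7.** The constants in the bound of Vijayan & Low are polynomial in $n$ and $\sup\|\omega\|$. If that bound held without a potential, it would give $T^{-2/5}\operatorname{polylog}T$ on these instances for large batches. Their assumption therefore cannot be dropped, even for convex losses and a different algorithm.

**Remark 4.8 (Raw data).** When sharing may depend on $\theta$, our lower bounds also count rounds for an arbiter that knows $l$ and $m$ and receives raw records. Give agent $i$ two partitions, both with loss $L_i$, and with constant scores $-\lambda_\omega$ and $+\lambda_\omega$. Let it share the first with probability $(1+\omega_i(\theta))/2$. This produces the same $F$, and one query simulates a round at $\theta$. Here agents respond to $\theta$ itself, without reward noise.

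## 5 Conclusion and Future work

Without a potential, the cost of self-validated weighting is set by the gain $\Lambda$. The exponent of $1/\epsilon$ is quadratic in $\Lambda$ for Lipschitz scores, and follows an exact staircase for smooth ones. For Lipschitz scores and large gain, the optimal rate exponent is thus of order $\lambda_\omega^2$ when the other constants are fixed.

We leave open the constant in $\Theta(\Lambda^2)$, the smooth exponent at integer gains $\Lambda\ge2$, and the $\log\log T$ gap in Theorem 4.6. Our upper bounds count exact queries, and we do not bound the computation that Algorithm 2 performs between them.

## A Proofs

### A.1 Agents

**Proof [Lemma 3.1].** The exponentials of the $\omega_i$ sum to $2d$, so $h_{j,\pm}=(1\pm df_j)/(2d)$ and $\sum_ih_i\nabla L_i=-f$. Also, $\|\nabla\omega_{j,\pm}\|\le d\|\nabla f_j\|/(1-b)\le\Lambda$, and $1\pm df_j\in[\frac12,\frac32]$. ∎

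We now construct the tree instances and prove four lemmas about them.

**The tree.** Draw $M=\lceil e^{k/128}\rceil$ uniform vectors from $\{\pm1\}^k$. By Hoeffding's inequality, some pair has $|\langle a,a'\rangle|>k/4$ with probability at most $M(M-1)e^{-k/32}\le2e^{-k/64}<1$. Fix a code $\mathcal C$ of size $M$ with no such pair.

Let $\mathcal T$ be the metric tree whose vertices are the words over $\mathcal C$ of length at most $\ell$. Edges into depth $j$ have length $100\cdot9^{\ell-j}$. There are $N=M^\ell$ leaves, each leaf edge has length $100$, and the height is less than $13\cdot9^\ell$.

Define $\iota:\mathcal T\to\mathbb R^k$ by sending the root to $0$ and moving with velocity $a_j$ down the edge into $(a_1,\dots,a_j)$. Each coordinate of $\iota$ is $1$-Lipschitz.

**Lemma A.1.** *There is a $(5/\sqrt k)$-Lipschitz map $\pi:\mathbb R^k\to\mathcal T$ with $\pi\circ\iota=\mathrm{id}$.*

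*Proof.* We claim that $\|\iota(y)-\iota(x)\|\ge\sqrt k\operatorname{dist}(x,y)/5$. This is clear within one edge. Otherwise, take the two edges of the geodesic from $x$ to $y$ that are nearest the root. Let $u,v$ be the velocities on them, and $s,t$ the lengths traversed.

These edges are either siblings traversed in opposite senses, or a parent and child traversed in the same sense. In both cases $\langle u,v\rangle\ge-k/4$. Any remaining part of the geodesic lies below one of the two edges that is fully traversed, so the remaining length is at most $(s+t)/8$. Hence
$$\langle\iota(y)-\iota(x),u+v\rangle\ge\tfrac34k(s+t)-2k\cdot\tfrac{s+t}8=\tfrac k2(s+t).$$
The claim follows from $\|u+v\|\le2\sqrt k$ and $s+t\ge\frac89\operatorname{dist}(x,y)$.

Closed balls in $\mathcal T$ are compact subtrees and have the Helly property, so $\mathcal T$ is hyperconvex. A Lipschitz map from a subset of a metric space into a hyperconvex space extends to the whole space with the same constant (Aronszajn & Panitchpakdi, 1956). Apply this to $\iota^{-1}$. ∎

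**The hidden path.** Let $\nu=2T+1$, so that $N\ge8\nu^2$. Fix a leaf $u_0$, and draw $u_1,\dots,u_\nu$ uniformly without replacement from the other leaves. A *probe* of a leaf reports whether it is on this list and, if so, its predecessor and successor.

**Lemma A.2.** *An algorithm making at most $\nu$ probes avoids $u_\nu$ with probability at least $3/4$.*

*Proof.* Consider a modified run in which probe $i$ is answered truthfully if it lies in $\{u_0,\dots,u_{i-1}\}$, and by "absent" otherwise. In this run, probe $i$ depends only on the random seed and $u_0,\dots,u_{i-1}$. It therefore hits $\{u_i,\dots,u_\nu\}$ with probability at most $\nu/(N-\nu)$. With probability at least $1-\nu^2/(N-\nu)\ge3/4$ there is no hit, and the modified run equals the true run. ∎

Give $Y=\mathcal T\times\mathcal T$ the sum metric. Let $\gamma:[0,S]\to Y$ follow the segments $P_0,Q_0,\dots,P_{\nu-1},Q_{\nu-1}$ at unit speed, where
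$$P_i=\{u_i\}\times[u_i,u_{i+1}],\qquad Q_i=[u_i,u_{i+1}]\times\{u_{i+1}\}.$$
Thus $\gamma$ runs from $(u_0,u_0)$ to $(u_\nu,u_\nu)$. Two consecutive segments form a geodesic. Non-consecutive segments are at distance at least $100$, because a leaf is at least that far from any geodesic between two other leaves. Therefore
$$\operatorname{dist}(\gamma(t),\gamma(t'))\ge\min\{|t-t'|,100\}.\tag{5}$$

**The map.** Put $\delta(y)=\min_t\operatorname{dist}(y,\gamma(t))$, attained at some $t_0$, and $\delta_0(y)=\operatorname{dist}(y,\gamma(0))$. When $\delta(y)\le4$, define
$$\tau(y)=\min\{t+2\operatorname{dist}(y,\gamma(t)):\operatorname{dist}(y,\gamma(t))\le20\}.$$
By (5), every admissible $t$ has $|t-t_0|\le\operatorname{dist}(y,\gamma(t))+\delta$. Its objective value is thus at least $t_0-\delta+\operatorname{dist}(y,\gamma(t))$. It follows that
$$t_0\le\tau(y)\le t_0+2\delta(y),\tag{6}$$
and that a minimizer has $\operatorname{dist}(y,\gamma(t))\le3\delta\le12$. A minimizer stays admissible at nearby points, so $\tau$ is locally $2$-Lipschitz.

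Write $\operatorname{clip}_I$ for projection onto an interval $I$, with $I=[0,1]$ by default. Write $[y,y']_s$ for the point at fraction $s$ along the geodesic from $y$ to $y'$ in each factor. On $X=Y\times[0,6]$, again with the sum metric, define
$$\begin{aligned}
U_1&=\gamma\big(\operatorname{clip}_{[0,S]}(\tau(y)+10-20\operatorname{clip}(z-1))\big)&&\text{for }\delta\le4,\\
U_2&=[U_1,y]_{\operatorname{clip}(\delta-2)}&&(U_2=y\text{ for }\delta\ge3),\\
U_3&=[y,\gamma(0)]_{10/\max\{10,\delta_0\}},\\
U&=[U_2,U_3]_{\operatorname{clip}(z-4)},\\
V&=\min\{\max\{\delta-1,z-3\},\ \delta_0-1,\ 1\},
\end{aligned}$$
and set
$$\Psi(y,z)=\big(U,\operatorname{clip}_{[0,6]}(z+V)\big).$$
Near the path, $\Psi$ moves $y$ forward for $z\le1$ and backward for $2\le z\le4$. For $z\ge5$, it moves every $y$ toward the start.

**Lemma A.3.** *If $\operatorname{dist}(\Psi(y,z),(y,z))<\frac12$, then $\operatorname{dist}(y,\gamma(S))<\frac12$.*

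*Proof.* Suppose first that $V\ge\frac12$. Since $z$ moves by less than $\frac12$, we have $z>5.5$ and $U=U_3$. Also $\delta_0\ge\frac32$, so $y$ moves by $\min\{10,\delta_0\}\ge\frac32$, a contradiction.

Hence $V<\frac12$. Since $\delta\le\delta_0$, this gives $\delta<\frac32$ and $U_2=U_1$. Write $U_1=\gamma(t_1)$. There are three cases.

*Case 1: $z\ge2$ and $\delta_0<\frac32$.* Taking $t=0$ shows that $\tau\le3$, so $U_1=U_3=U=\gamma(0)$. Then $\delta_0<\frac12$ and $V<-\frac12$. So $z$ falls by more than $\frac12$, a contradiction.

*Case 2: $z\ge2$ and $\delta_0\ge\frac32$.* Now $V<\frac12$ forces $z<3.5$. Thus $U=\gamma(t_1)$, which gives $\delta<\frac12$ and $t_1\ne0$. By (6), $t_1=\tau-10\le t_0-9$. Both $\gamma(t_0)$ and $\gamma(t_1)$ are within $\frac12$ of $y$, contradicting (5).

*Case 3: $z<2$.* Again $U=\gamma(t_1)$ and $\delta<\frac12$. Then $V<-\frac12$, which forces $z<\frac12$, so $t_1=\min\{S,\tau+10\}$. If $t_1<S$, then $t_1\ge t_0+10$, contradicting (5) as before. Hence $U=\gamma(S)$. ∎

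**Lemma A.4.** *The map $\Psi$ is $C$-Lipschitz. For any $y$, two probes determine $\Psi(y',z)$ for all $z$ and all $y'$ within distance $1$ of $y$.*

*Proof.* Convexity of the tree metric gives
$$\operatorname{dist}([a,b]_s,[a',b']_{s'})\le\operatorname{dist}(a,a')+\operatorname{dist}(b,b')+|s-s'|\operatorname{dist}(a,b).$$
For $U_3$, the last term is at most $|\delta_0(y)-\delta_0(y')|$. For $U_2$ and $U$, the fractions are $1$-Lipschitz, and (6) gives $\operatorname{dist}(U_1,y)\le22$ and $\operatorname{dist}(U_2,U_3)\le32$. The maps $U_1$ and $V$ are locally Lipschitz with absolute constants. So $\Psi$ is locally $C$-Lipschitz, and hence globally so, since $X$ is geodesic.

The value $\Psi(y,z)$ depends only on the known point $\gamma(0)$ and the directed segments that come within distance $22$ of $y$. Indeed, $\delta$ matters only through $\min\{\delta,4\}$. The point $U_1$ depends only on differences of path parameters, and the arc from $\gamma(t_0)$ to $U_1$ stays within distance $22$.

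It thus suffices to find the segments within distance $23$ of $y=(y_1,y_2)$. For $P_i$ this requires $\operatorname{dist}(y_1,u_i)\le23$, and for $Q_i$ it requires $\operatorname{dist}(y_2,u_{i+1})\le23$. At most one leaf is that close to each coordinate, and we probe those leaves. ∎

**Proof [Lemma 3.2].** Define $E:X\to\mathbb R^{3k}$ and $\Pi:\mathbb R^{3k}\to X$ by
$$E(y_1,y_2,z)=(\iota(y_1),\iota(y_2),z\mathbf 1),$$
$$\Pi(x^1,x^2,x^3)=\big(\pi(x^1),\pi(x^2),\operatorname{clip}_{[0,6]}(\langle x^3,\mathbf 1\rangle/k)\big).$$
Neither depends on the hidden list. We have $\Pi\circ E=\mathrm{id}$, and $\Pi$ is $(8/\sqrt k)$-Lipschitz. Each coordinate of $\Phi=E\circ\Psi\circ\Pi$ is therefore $(C_0/\sqrt k)$-Lipschitz for an absolute $C_0$, and is bounded by $13\cdot9^\ell$.

Convolve $\Phi$ with a fixed smooth probability density supported within radius $\min\{\frac12,\frac1{8C_0}\}$. The result $\tilde\Phi$ obeys the same bounds, and $\|\tilde\Phi-\Phi\|\le\frac14\le\sqrt k/32$. By Lemma A.4, two probes determine $\tilde\Phi$ in a neighborhood of any given point.

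If $\|\tilde\Phi(x)-x\|<\sqrt k/32$, then $\|\Phi(x)-x\|<\sqrt k/16$. Applying $\Pi$ gives $\operatorname{dist}(\Psi(\Pi x),\Pi x)<\frac12$. By Lemma A.3, the leaf nearest to $\pi(x^1)$ is $u_\nu$.

Finally, set $f(\theta)=\sigma\tilde\Phi(\theta/\sigma)$ with $\sigma=9^{-\ell}/(78k)$. This map has the required bounds. An output with residual below $\sigma\sqrt k/32=9^{-\ell}/(2496\sqrt k)$ lets us probe $u_\nu$ within $2T+1$ probes. Lemma A.2 completes the proof. ∎

**Proof [Lemma 3.3].** Call $\zeta:[N]^k\to\{0,\pm e_1,\dots,\pm e_k\}$ a *Brouwer function* if $p+\zeta(p)\in[N]^k$ for all $p$, and $\|\zeta(p)-\zeta(p')\|_\infty\le1$ whenever $\|p-p'\|_\infty\le1$. Such a function has a zero. By Chen & Teng (2007, Theorem 2.2), for fixed $k\ge2$, every randomized algorithm that finds a zero needs $\Omega(N^{k-1})$ expected queries on some Brouwer function.

Take a smooth partition of unity $\psi_1,\dots,\psi_N$ on $\mathbb R$, with first and second derivatives bounded independently of $N$. Let $\psi_p$ be supported in $(p-1,p+1)$, with the first and last intervals extended to $-\infty$ and $+\infty$. Put
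$$G(x)=\sum_{p\in[N]^k}\zeta(p)\prod_j\psi_{p_j}(x_j).$$
Near any $x$, at most $2^k$ grid points contribute, and they are pairwise adjacent. None of their values cancel, so $\|G(x)\|_1=1$ unless one of them is a zero of $\zeta$.

Since $k<\Lambda$, we can choose $a>0$ with $b=3ka\le\frac12$ and $k<(1-b)\Lambda$. Let $\chi$ be smooth, with $\chi(t)=t$ on $[0,a]$, $0\le\chi'\le1$ and $|\chi|\le2a$. With $s=a/N$, set
$$f_j(\theta)=\chi(\theta_j)+s^2G_j(\theta/s).$$
Then $|f_j|\le3a$ and $\|\nabla f_j\|\le1+O(s)$, so Lemma 3.1 applies for large $N$. The second derivatives of $f_j$, and hence of $\omega_i$, are bounded in terms of $\Lambda$ alone.

If $\theta_j>a$, both $\chi(\theta_j)-\theta_j$ and $G_j(\theta/s)$ are nonpositive. If $\theta_j<0$, both are nonnegative. Hence $|f_j(\theta)-\theta_j|\ge s^2|G_j(\theta/s)|$ everywhere. A point with $\|F\|<s^2/\sqrt k$ therefore locates a zero of $\zeta$ among $2^k$ grid points.

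Each arbiter query costs at most $2^k$ queries to $\zeta$. Rerunning a $T$-query arbiter until a zero is verified takes $O(2^k(T+1))$ expected queries, which proves the lemma. ∎

### A.2 Arbiter

**Proof [Lemma 3.4].** We have $I\preceq\nabla^2\varphi\preceq(1+\beta)I$ and $\|\nabla\varphi(0)\|\le1$. Each descent step multiplies $\|\nabla\varphi\|$ by at most $1-1/(1+\beta)$. This gives the query bound.

Put $h^*=h(\theta^*)$ and $v_i=\nabla L_i(\theta^*)$. Suppose that $\|\theta_j-\theta^*\|\le r=2^{-j}$, which holds for $j=0$. Then $e^{-a}q_i\le h_i^*\le e^aq_i$ for every $i$. Hence
$$p=\big(h^*-(1-\eta)q\big)/\eta$$
is a probability vector with $p_i\le(1+e^a)q_i$. Since $F(\theta^*)=0$,
$$\nabla\varphi(\theta^*)=\sum_i(\hat q_i-h_i^*)v_i=\eta\sum_i(\hat p_i-p_i)v_i.$$

If the $s$ agents were drawn from $p$, this vector would have second moment at most $\eta^2/s\le r^2/64$. Its norm would be at most $r/4$ with probability at least $\frac34$. Under the actual draw from $q$, the same event has probability at least $\frac34(1+e^a)^{-s}$. On this event, strong convexity gives
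$$\|\theta_{j+1}-\theta^*\|\le\|\nabla\varphi(\theta_{j+1})-\nabla\varphi(\theta^*)\|\le r/2.$$
By (3), we also get
$$\|F(\theta_{j+1})\|\le\frac r4+\|h(\theta_{j+1})-h^*\|_1+\|h^*-\hat q\|_1\le\frac r4+\frac{\Lambda r}2+2\eta\le9\Lambda r.$$

Using $\eta\le\min\{1,a\}$ and $r=a/(4\Lambda)$, the negative logarithm of the stage's conditional success probability is at most
$$1+s(1+a)\le2+a+2048\Lambda^2\min\{1,1/a\}.$$
The value of $a$ starts at $4\Lambda$ and halves at each stage. The stages with $a\ge1$ thus contribute $O(\Lambda^2)$ in total. There are at most $\max\{0,\ell-\log_2\Lambda\}$ other stages, and each contributes $O(\Lambda^2)$. ∎

**Proof [Lemma 3.5].** By (3), the $(k+1)$-th singular value of $A$ is at most $\Lambda/(k+1)$. So $\|Av\|\le(1-g)\|v\|$ on a subspace of codimension at most $k$. Since $DF-A\succeq I$, we have $\|DF\,v\|\ge g\|v\|$ there. Hence $DF(x)$ has at most $k$ singular values below $g$. Let $P$ project onto the span of their right singular vectors.

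For $\theta,\theta'\in Z(x,r)$,
$$\|(I-P)(\theta-\theta')\|\le\|DF(x)(\theta-\theta')\|/g\le2Kr^2/g\le s/2.$$
The projection of $Z(x,r)$ under $P$ can be covered by at most $(9r/s)^k$ balls of radius $s/4$. The part of $Z(x,r)$ above each ball has diameter at most $s/\sqrt2<s$. ∎

**Proof [Lemma 3.6].** Call a $C^1$ vector field *consistent* if its Jacobian is $K$-Lipschitz and its value and Jacobian agree with those of $F$ at all points queried so far. Consistent fields form a convex set that contains $F$ and only shrinks over time.

Once $x$ is queried, Taylor's theorem shows that $Z(x,r)$ contains every zero within distance $r$ of $x$ of every consistent field. It also gives $\|F\|\le2Kr^2$ on $Z(x,r)$. The output guarantee follows from the choice of $r_*$.

*Degrees.* Suppose that Clear$(x,r,\Sigma)$ returns. By induction on the recursion, no consistent field vanishes on $\Sigma$ within distance $r$ of $x$. Each $\Omega_a$ is bounded and open, and its boundary lies in spheres that have been cleared. By convexity and homotopy invariance, all consistent fields have the same degree on $\Omega_a$. The answers received therefore determine this degree.

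*No abort.* Suppose that $F$ has nonzero degree on $\Omega$, and that every zero in $\Omega$ is at distance less than $r/4$ from the list. This holds initially, where the degree on $\mathbb R^d$ means the degree on a large ball. No zero lies on a cleared sphere, so the disjoint sets $\Omega_a$ contain all zeros in $\Omega$. By additivity, some $\Omega_a$ has nonzero degree. Its zeros lie in $Z(x_a,r/2)$, so step 4 restores the hypothesis. Lemma 3.5 applies in that step because $K'r\le\frac14$ throughout.

*Cost.* Once $r\le r_*$, either a call halts or all candidate sets are empty and the algorithm aborts. There are thus $O(\log(e/\epsilon))$ iterations. Every list after the first has at most $36^k$ points.

Condition on the history before $\rho$ is drawn, and consider one call in step 2. If $r\le r_*$, it makes one query. Otherwise, form the full tree of covers below $(x_a,r)$, ignoring the sphere. This tree does not depend on $\rho$.

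Let $s_j$ be the radius at depth $j$. The quantity $K's_j$ starts at no more than $\frac14$ and is squared at each level until $s_j=r_*$. The depth is therefore $O(1+\log\log(e/\epsilon))$. By Lemma 3.5, depth $j$ has at most $9^{kj}(r/s_j)^k$ balls.

A fixed ball of radius $s_j$ meets $\partial B_a$ only if $\rho$ lies in an interval of length $2s_j$. This has probability at most $8s_j/r$. The expected number of queries in the call is thus at most
$$\sum_j8\cdot9^{kj}(r/s_j)^{k-1}\le C'r_*^{-(k-1)}\log^{C'}(e/\epsilon).$$
Summing over the calls proves the bound. ∎

### A.3 Main results

**Proof [Theorem 4.2].** (a) Choose the least $\ell$ with $18\Lambda2^{-\ell}\le\sqrt{\epsilon/2}$. By Lemma 3.4, one run achieves $\|F\|^2\le\epsilon/2$ with probability at least $p_1=(\epsilon/2)^{C\Lambda^2}$. Make $\lceil p_1^{-1}\log(2/\epsilon)\rceil$ independent runs. Among their outputs and the origin, return the point with the smallest residual.

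All runs fail with probability at most $\epsilon/2$, and $\|F(0)\|\le1$. Hence $\mathbb E\|F(\hat\theta)\|^2\le\epsilon$. Increasing $C$ absorbs the factors $\ell^2$ and $\log(2/\epsilon)$ in the query count.

(b) Let $k\le(\Lambda/(6C_0))^2$. The maps of Lemma 3.2 then satisfy Lemma 3.1 with $d=3k$ and $b=\frac12$. Take
$$\ell=\big\lceil128\log(8(2T+1)^2)/k\big\rceil\le1+C(\log T)/k.$$
Averaged over the random instance, $\mathbb E\|F(\hat\theta)\|^2\ge c\,81^{-\ell}/k$, which gives the stated bound for some fixed instance. ∎

**Proof [Theorem 4.4].** For the lower bound, apply Lemma 3.3 with the largest $N$ such that $c_\Lambda^2N^{-4}\ge4\epsilon$. By Markov's inequality, an $\epsilon$-stationary output meets that lemma's requirement.

For the upper bound, we first build the initial list. Run Algorithm 1 with the least $\ell$ such that $2^{-\ell}\le r_0/20$. By Lemma 3.4, its output is within $r_0/20$ of any prescribed zero with probability at least some $p_0=p_0(\Lambda,\beta,H)>0$.

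For zeros more than $r_0/10$ apart, these events are disjoint. A maximal set of zeros with this separation therefore has at most $1/p_0$ elements. With probability at least $\frac34$, the outputs of $\lceil p_0^{-1}\log(4/p_0)\rceil$ runs approximate all of them. Every zero is then within $3r_0/20<r_0/4$ of an output. Neither the length nor the cost of this list depends on $n$, $d$ or $\epsilon$.

Run Algorithm 2 on the list, and stop it at four times the bound of Lemma 3.6. The whole attempt succeeds with probability at least $\frac12$. Make $\lceil\log_2(2/\epsilon)\rceil$ independent attempts, and return the origin if all fail. The result is $\epsilon$-stationary. ∎

**Proof [Theorem 4.6].** For the upper bound, put $F_\mu(\theta)=F(\theta)+\mu\theta$ with $\mu=\sqrt\epsilon/R$. If $\|\theta\|\ge R$, the sign condition gives $\|F\|\le\|F_\mu\|$. Otherwise $\|F\|\le\|F_\mu\|+\sqrt\epsilon$. An $\epsilon$-stationary point of $F_\mu$ is therefore $4\epsilon$-stationary for $F$. Here $\Lambda$ and $\beta$ are both of order $\epsilon^{-1/2}$, so Theorem 4.2(a) gives $\log T=O(\epsilon^{-1}\log(1/\epsilon))$. Solving for $\epsilon$ proves the bound.

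For the lower bound, set
$$k=\lceil\log T\rceil,\qquad\Lambda=6C_0\sqrt k,\qquad G=L_l/3,\qquad\mu=\frac{GL_m}{\Lambda\lambda_\omega}.$$
Take the random tree instance from Theorem 4.2(b), in the original units, with gradient bound $G$ and ridge parameter $\mu$.

We move the ridge into the losses. Choose a $C^2$ function $\psi$ on $[0,\infty)$ with $\psi'(t)=t$ on $[0,1]$, $0\le\psi''\le1$ and $\psi'\le2$. Delete the ridge, and add $(G^2/\mu)\,\psi(\mu\|\theta\|/G)$ to every loss. The new losses are convex. Their gradients are bounded by $3G=L_l$, and their Hessians by $\mu$, which is at most $L_{l'}$ for large $T$.

In normalized units, the new field is $\psi'(\|\theta\|)\theta/\|\theta\|-f(\theta)$, where $\|f\|\le1/(2\sqrt{3k})$. It is unchanged in the unit ball and has norm at least $\frac12$ outside, so the residual bound of Lemma 3.2 still holds. It has nonnegative inner product with $\theta$ once $\|\theta\|\ge1/(2\sqrt{3k})$. In the original units this radius is $\sqrt3\,C_0\lambda_\omega/L_m\le R$. The instances therefore belong to the class, and one of them has
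$$\mathbb E\|F(\hat\theta)\|^2\ge\frac{cG^2}{k}\,T^{-C/k}=\Omega\Big(\frac{L_l^2}{\log T}\Big).\qquad∎$$
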